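# Ordinary Least Squares Achieves Minimax Optimality in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax optimal algorithms for linear Markov decision processes (MDPs) weight their regressions by inverse variances, and the weights are widely regarded as the reason for their optimality. We show that, with a generative model, the weights can be removed. If its queries are well chosen, textbook least-squares value iteration finds an $\varepsilon$-optimal policy from $O(d^2H^3\varepsilon^{-2}\log(2/\delta))+\widetilde O(d^2H^2)$ samples. Here $d$ is the feature dimension and $H$ is the effective horizon. The algorithm uses the unweighted squared loss, no regularization, and a stationary greedy policy. It is minimax optimal up to logarithms for all $\varepsilon\le\sqrt H$, whereas the known guarantee for variance-weighted regression requires $\varepsilon\le 1/H$. Our main tool is an unweighted Kiefer–Wolfowitz theorem for heteroscedastic noise. With $N$ state-action pairs, unweighted mirror descent value iteration further attains the optimal rate $dH^3\varepsilon^{-2}\log N$ for small $\varepsilon$. In contrast, if the queries are fixed in advance, no weighting avoids an $H^4$ dependence.

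## 1 Introduction

Value-based reinforcement learning (RL) repeatedly fits a function to noisy Bellman targets, usually by ordinary least squares (OLS). The noise is strongly heteroscedastic. A target can have variance of order $H^2$ at one state-action pair, although the average along a trajectory is only of order $H$. Optimal algorithms must exploit this difference. With linear function approximation, the standard way is to weight each sample by its inverse variance (Zhou et al., 2021; Yin et al., 2022; He et al., 2023).

Kitamura et al. (2023) studied this mechanism in discounted linear MDPs with a generative model. They proved that mirror descent value iteration (MDVI) with variance-weighted regression attains the minimax rate $d^2H^3/\varepsilon^2$. Their bound loses a factor of $H$ without the weighting function, and they concluded that weighted regression is crucial. However, their weighting function has two roles: it changes the loss, and it changes which pairs are queried. This raises the question: *can value iteration be minimax optimal if every sample has the same weight?*

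The obstacle is that OLS ties the influence of a pair to its number of samples. Sampling a noisy pair often lets its noise spread to the quiet pairs. Sampling it rarely leaves its own value undetermined.

We answer the question affirmatively. Section 4 proves an *unweighted Kiefer–Wolfowitz (KW) theorem*. For any features and any noise variances, it constructs queries on which the OLS error at each pair is controlled by the variance at that pair. Weighted regression would give the standard deviation instead, but the total variance technique absorbs the difference.

Section 5 turns this into a complete algorithm built from plain least-squares value iteration (LSVI). Section 6 shows that MDVI is also minimax optimal without weights, and that its averaging replaces one factor of $d$ by $\log N$. A complementary lower bound shows that the other role of the variance cannot be removed: the choice of queries must depend on the MDP.

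## 2 Related Work

**Table 1.** Samples needed for an $\varepsilon$-optimal policy in a discounted linear MDP, up to logarithms in $d,H,1/\varepsilon,1/\delta$.

| Algorithm | Complexity | Variance weights | Range |
|---|---|---|---|
| G-Sampling-and-Stop (Taupin et al., 2022) | $d^2H^4/\varepsilon^2$ | no | |
| VWLS-MDVI (Kitamura et al., 2023) | $d^2H^3/\varepsilon^2$ | yes | $\varepsilon\le1/H$ |
| **LSVI (Theorem 5.2)** | $d^2H^3/\varepsilon^2$ | **no** | $\varepsilon\le\sqrt H$ |
| **MDVI, $N$ pairs (Theorem 6.2)** | $dH^3\log N/\varepsilon^2$ | **no** | $\varepsilon\le1/\sqrt d$ |
| Lower bound (Weisz et al., 2022) | $d^2H^3/\varepsilon^2$ | | |

**Minimax RL with a Generative Model.** The tabular rate and the total variance technique are due to Azar et al. (2013). Agarwal et al. (2020) covered $\varepsilon\le\sqrt H$, Li et al. (2020) covered all $\varepsilon$, and Zurek and Chen (2026) obtained bounds sharp up to constants. Weights play no role in that setting, because each pair is estimated separately. Yang and Wang (2019) obtained the $H^3$ rate for linear MDPs with anchor pairs, which we do not assume. Lattimore et al. (2020) brought G-optimal design to planning. The closest work to ours is Kitamura et al. (2023). We build on their ideas of learning the variance first and of computing a design for rescaled features.

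**Variance-Weighted Regression.** Weighted estimators also underlie sharp online, offline and horizon-free guarantees (Zhou et al., 2021; He et al., 2023; Yin et al., 2022; Zhang et al., 2024). In those settings the learner cannot choose its queries freely, and our positive results do not apply.

**Experimental Design.** The inefficiency of OLS on a given design is classical (Bloomfield and Watson, 1975). Designs tailored to OLS have been studied under correlated errors (Dette et al., 2013). We are not aware of an earlier guarantee like Theorem 4.1, whose constants do not depend on the features or the variances. Its construction is a penalized version of determinant local search (Fedorov, 1972; Madan et al., 2019). Other benefits of adaptive queries are known under value realizability (Johnson et al., 2024) and in linear bandits (Maiti et al., 2026).

## 3 Preliminaries

Consider an MDP with a measurable state space $\mathcal X$, a finite action space $\mathcal A$, a transition kernel $P$, and a known reward $r\in[0,1]$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. We write $z=(x,a)\in\mathcal Z=\mathcal X\times\mathcal A$ and $N=|\mathcal Z|$, which may be infinite.

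For a bounded function $g$ on $\mathcal X$, let $Pg(z)=\int g\,dP(\cdot|z)$ and $\mathrm{Var}(g)=Pg^2-(Pg)^2$. For a policy $\pi$, let $(\pi q)(x)=\sum_a\pi(a|x)q(x,a)$. The optimal values are $v_*$ and $q_*$, and $\pi_*$ is an optimal policy. A policy is $\varepsilon$-optimal if $\|v_*-v_\pi\|_\infty\le\varepsilon$. A query of the generative model at $z$ returns an independent draw from $P(\cdot|z)$.

Inequalities between functions are pointwise, and $\|\xi\|_B^2=\xi^\top B\xi$. The letter $C$ denotes a sufficiently large absolute constant. We set $\iota=\log(8dH^2/(\varepsilon\delta))$, and $\widetilde O$ hides powers of $\iota$.

### 3.1 Linear MDP and G-Optimal Design

**Assumption 3.1 (Linear MDP).** There is a known map $\phi:\mathcal Z\to\mathbb R^d$ whose range is compact and spans $\mathbb R^d$. The reward is linear in $\phi$, and $P(\cdot|z)=\phi(z)^\top\mu$ for an unknown vector $\mu$ of finite signed measures.

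In particular, $q_*$ and every function $Pg$ are linear in $\phi$.

**Theorem 3.2 (Kiefer and Wolfowitz, 1960).** If $\psi:\mathcal Z\to\mathbb R^d$ is bounded and its range spans $\mathbb R^d$, there is a finitely supported distribution $\rho$ such that $\psi(z)^\top(\mathbb E_\rho\psi\psi^\top)^{-1}\psi(z)\le2d$ for all $z$.

The original theorem gives the bound $d$ on the closure of the range. The version above follows by slightly moving the support points.

### 3.2 Total Variance Technique

Let $\sigma_*^2=\mathrm{Var}(\gamma v_*)$. For $u\in[\sqrt H,H]$, we call $\nu:\mathcal Z\to[1,\infty)$ a **$u$-profile** if
$$\sigma_*^2/u^2\le\nu\le10+4\sigma_*^2/u^2 .$$
A profile measures the variance in units of $u^2$. Since $\sigma_*^2\le H^2/4$, every profile is at most $11H$.

We use a form of the total variance bound that holds for all policies at once.

**Lemma 3.3.** For every profile $\nu$ there is a function $\Lambda:\mathcal X\to[10H,18H]$ such that
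$$\nu(x,a)+\gamma P\Lambda(x,a)\le\Lambda(x)\quad\text{for all }(x,a).$$
Consequently, $\mathbb E^\pi\sum_{t\ge0}\gamma^t\nu(z_t)\le\Lambda(x_0)$ for every policy, stationary or not.

The proof is in Appendix A. The lemma implies that Bellman errors of order $\varepsilon\nu/H$ are affordable. The tolerance at a pair therefore grows with its *variance*.

## 4 Value Iteration with Ordinary Least Squares

### 4.1 Least-Squares Value Iteration Algorithm

A *query list* $D=(z_1,\dots,z_n)$ is a list of pairs, with repetitions allowed. Given independent samples $y_i\sim P(\cdot|z_i)$, define
$$\widehat Pg=\phi^\top\operatorname*{argmin}_{\theta\in\mathbb R^d}\sum_{i=1}^n\big(\phi(z_i)^\top\theta-g(y_i)\big)^2 .$$
Because $r$ is linear, $r+\gamma\widehat Pv$ is the OLS fit to the usual Bellman targets.

> **Algorithm 1: LSVI$(D,K)$**
> 1. Draw one next state for each entry of $D$. Set $q_0=0$.
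> 2. For $k=0,\dots,K-1$, set $q_{k+1}=r+\gamma\widehat Pv_k$, where $v_k=\max_aq_k$.
> 3. Return $v_K$ and a greedy policy $\pi_K$ for $q_K$.

The same data are used in every iteration. It remains to choose $D$.

### 4.2 Unweighted Kiefer–Wolfowitz Theorem

Let $\nu:\mathcal Z\to[1,\bar\nu]$, and let $M\ge d\bar\nu^2$ be an integer. The following procedure also takes a finitely supported distribution $\tau$. It is needed only in Section 6 and may be arbitrary until then.

> **Algorithm 2: Design$(\nu,M,\tau)$**
> 1. Let $\psi=\phi/\nu$, and take $\rho$ from Theorem 3.2. By Carathéodory's theorem, choose a distribution $p$ on at most $2d^2$ pairs with $3\,\mathbb E_p\psi\psi^\top=2\,\mathbb E_\rho\psi\psi^\top+\mathbb E_\tau\psi\psi^\top$.
> 2. **Base.** Set $n(z)=\lceil3dMp(z)/\nu(z)^2\rceil$ and $B=\frac1M\sum_zn(z)\phi(z)\phi(z)^\top$.
> 3. **Repair.** Start with an empty multiset $\mathcal R$. Maintain $G=B+\sum_{z\in\mathcal R}\phi(z)\phi(z)^\top$ and $h(z)=\|\phi(z)\|^2_{G^{-1}}$. While possible, do one of the following:
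>    - add to $\mathcal R$ a pair with $h(z)>3\nu(z)$;
>    - remove from $\mathcal R$ a pair with $\nu(z)(1-h(z))>h(z)$.
> 4. Return the list $D$ with $n(z)$ copies of each $z$, and $M$ more copies of each member of $\mathcal R$.

For the returned list, $G=\frac1M\sum_i\phi(z_i)\phi(z_i)^\top$. Define
$$V=G^{-1}\Big(\frac1M\sum_i\nu(z_i)\phi(z_i)\phi(z_i)^\top\Big)G^{-1}.$$
If the noise at $z$ has variance at most $\nu(z)$, the covariance of the OLS estimator is at most $V/M$.

**Theorem 4.1 (Unweighted KW Theorem).** The repair stops after at most $4d\log_2\bar\nu$ steps, and $D$ has at most $7dM$ entries. Moreover:

1. $B\preceq G$, and $\|\phi(z)\|_{B^{-1}}\le\nu(z)$ for all $z$.
2. $\|\phi(z)\|^2_{G^{-1}}\le3\nu(z)$ for all $z$.
3. $\operatorname{tr}(BV)\le16d$.
4. $\mathbb E_{z\sim\tau}\big[\|\phi(z)\|_V^2/\nu(z)^2\big]\le16$.

By parts 1 and 3, OLS on these $n$ queries satisfies
$$\mathbb E\sup_z\frac{\big(\phi(z)^\top(\hat\theta-\theta)\big)^2}{\nu(z)^2}\le\frac{112\,d^2}{n}.$$

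The base gives each pair the right influence, but it samples the noisy pairs too rarely. The repair adds queries wherever the prediction is too uncertain. It keeps a noisy pair only if its leverage is at least $1-1/\nu$. The fit then almost interpolates that pair, so little of its noise reaches the others. One determinant potential shows that both requirements can be met together. The proof is in Appendix B.

The next proposition is not needed later. It shows that even the standard-deviation guarantee of weighted regression is available without weights, at a logarithmic cost.

**Proposition 4.2.** Let $f>0$ be such that $\phi/f$ has compact range, and suppose the noise at $z$ has variance at most $f(z)^2$. Choose $z_1,\dots,z_d$ to maximize $|\det(\phi(z_i)/f(z_i))_{i\le d}|$, and query each $n/d$ times. Then OLS satisfies
$$\mathbb E\sup_z\frac{|\phi(z)^\top(\hat\theta-\theta)|}{f(z)}\le\frac{e\,d\,(1+\log d)}{\sqrt n}.$$

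Weighted least squares on a weighted G-optimal design gives $O(d/\sqrt n)$ for the same quantity.

### 4.3 Sample Complexity of LSVI

#### 4.3.1 Negative Result for Fixed Queries

We first check that the queries must depend on the MDP. Call an algorithm *blind* if it chooses all its queries before it sees any sample.

**Theorem 4.3.** Let $H\ge12$, $\varepsilon\le H/56$, and $1\le m\le d-6$. There is a family of linear MDPs with common features and rewards, $2^m$ actions, and $O(dH^{3/2})$ states, with the following property. Suppose an algorithm makes at most $n$ queries and, on every member, returns an $\varepsilon$-optimal Markov policy (possibly non-stationary) with probability at least $7/8$. Then:

1. $n=\Omega(dmH^3/\varepsilon^2)$.
2. If the algorithm is blind, $n=\Omega(dmH^4/\varepsilon^2)$. This holds even if it is told $\sigma_*^2$, up to a constant factor, after choosing its queries.

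The proof, in Appendix F, adds a hidden low-variance state to the hypercube instance of Weisz et al. (2022). With $m=d-6$, it shows that the ordinary G-optimal design needs $\Omega(d^2H^4/\varepsilon^2)$ samples, as Kitamura et al. (2023) suggested. It also shows that reweighting those samples cannot help.

#### 4.3.2 Positive Result for Variance-Aware Queries

**Theorem 4.4.** Let $\nu$ be a $u$-profile and $\varepsilon\in(0,H]$. Suppose that
$$M\ge CdH^2\Big(\iota+\frac{u^2}{\varepsilon^2}\log\frac4\delta\Big),\qquad K\ge CH\iota .$$
Run LSVI for $K$ iterations on the list returned by Design$(\nu,M,\tau)$. With probability at least $1-\delta$, we have $\|v_K-v_*\|_\infty\le\varepsilon$ and $\pi_K$ is $\varepsilon$-optimal.

For $u=\sqrt H$ this is the minimax rate. The proof, in Appendix C, shows that the empirical Bellman operator contracts, up to a small additive error, in the supremum norm weighted by $\Lambda$.

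## 5 Variance-Designed LSVI

### 5.1 Learning the Profile

The function $\mathrm{Var}(g)$ is quadratic in $\phi$ and in general not linear. We therefore fit its two moments separately.

> **Algorithm 3: Profile$(v,u,\delta)$**
> 1. Clip $v$ to $[0,H]$ and set $g=\gamma v$.
> 2. Draw fresh samples on Design$(\mathbf 1,M,\tau)$, with $M=\lceil CdH^2\log(2/\delta)\rceil$.
> 3. Return $\nu=4+2\hat\sigma^2/u^2$, where $\hat\sigma^2=\max\{\widehat Pg^2-(\widehat Pg)^2,0\}$.

**Lemma 5.1.** If $u\in[\sqrt H,H]$ and $\|v-v_*\|_\infty\le u$, then $\nu$ is a $u$-profile with probability at least $1-\delta$.

### 5.2 The Complete Algorithm

An estimate with error $u$ gives a $u$-profile. By Theorem 4.4, that profile gives an estimate with error $u/2$ from $\widetilde O(d^2H^2)$ samples. We repeat this halving, as in Sidford et al. (2018).

> **Algorithm 4: Variance-Designed LSVI$(\varepsilon,\delta)$**
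> 1. Set $v=0$, $u=H$, $J=\lceil\frac12\log_2H\rceil$, and $\delta'=\delta/(4J+4)$. Let $\nu=$ Profile$(v,u,\delta')$.
> 2. While $u>\sqrt H$:
>    - Let $u'=\max\{u/2,\sqrt H\}$.
>    - Let $v$ be the output of LSVI, set as in Theorem 4.4 for accuracy $u'$ and failure probability $\delta'$.
>    - Set $u=u'$ and $\nu=$ Profile$(v,u,\delta')$.
> 3. Run LSVI, set as in Theorem 4.4 for accuracy $\varepsilon$ and failure probability $\delta/2$. Return its greedy policy.

**Theorem 5.2 (Main Theorem).** Let $\varepsilon\in(0,\sqrt H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 4 returns a stationary deterministic $\varepsilon$-optimal policy. It uses
$$O\Big(\frac{d^2H^3}{\varepsilon^2}\log\frac2\delta+d^2H^2\,\iota\log(2H)\Big)$$
samples, and every regression it solves is unweighted.

Both proofs are in Appendix D. For fixed $\delta$, the first term matches the lower bound up to a constant. For finite $\mathcal Z$, the algorithm runs in time polynomial in $N$, $d$, $H$, $1/\varepsilon$ and $\log(1/\delta)$.

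## 6 MDVI with Ordinary Least Squares

When $\log N\ll d$, Theorem 4.3 leaves room for a faster rate. To attain it, we need part 4 of Theorem 4.1 at every pair rather than on average. A cycle of query lists provides this.

**Corollary 6.1.** Let $2\le N<\infty$ and $L=\lceil\bar\nu\log N\rceil$. There are outputs $D_1,\dots,D_L$ of Algorithm 2 whose matrices $V_1,\dots,V_L$ satisfy
$$\frac1L\sum_{l=1}^L\|\phi(z)\|^2_{V_l}\le36\,\nu(z)^2\quad\text{for all }z .$$

MDVI averages the errors of successive regressions (Vieillard et al., 2020), so it can use such a cycle. We take the greedy form analyzed by Kozuno et al. (2022) and Kitamura et al. (2023), with a warm start $v_0$. Set $s_0=0$ and $w_0=0$. For $k\ge1$, let
$$q_k=r+\gamma\widehat P_kv_{k-1},\quad s_k=q_k+\alpha s_{k-1},\quad w_k=\max_as_k,\quad v_k=w_k-\alpha w_{k-1}. \tag{1}$$
Here $\widehat P_k$ is OLS on fresh samples from the next list in the cycle. Let $\pi_k$ be greedy for $s_k$. The output $\pi'_K$ follows $\pi_K,\pi_{K-1},\dots,\pi_1$ in turn and then keeps $\pi_1$.

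**Theorem 6.2.** Obtain $v_0$ and $\nu$ from steps 1 and 2 of Algorithm 4. With the parameters in Appendix E, the policy $\pi'_K$ is $\varepsilon$-optimal with probability at least $1-\delta$. The total number of samples is:

1. $\widetilde O(d^2H^3/\varepsilon^2)$ if $\varepsilon\le1$, using one list and $\alpha=\gamma$.
2. $\widetilde O(dH^3\log N/\varepsilon^2)$ if $2\le N\le e^d$ and $\varepsilon\le1/\sqrt d$, using the lists of Corollary 6.1.

By Theorem 4.3, both bounds are minimax optimal up to powers of $\iota$.

## 7 Conclusion

With a generative model, neither weighted regression nor regularization is needed for the minimax rate $d^2H^3/\varepsilon^2$. Variance information is used only to decide where to sample, and in the worst case reweighting cannot make up for queries fixed in advance.

This does not make weights useless on a given dataset, such as a replay buffer. We also leave two questions open. Our bound does not match the lower bound for $\varepsilon\gg\sqrt H$. We do not know whether a single list can replace the cycle in Corollary 6.1.

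## References

- Agarwal, Kakade, Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bloomfield, Watson (1975). The inefficiency of least squares. *Biometrika*.
- Dette, Pepelyshev, Zhigljavsky (2013). Optimal design for linear models with correlated observations. *Ann. Statist.*
- Fedorov (1972). *Theory of Optimal Experiments*. Academic Press.
- Freund, Schapire (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.*
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- Johnson, Pike-Burke, Rebeschini (2024). Sample-efficiency in multi-batch reinforcement learning: the need for dimension-dependent adaptivity. *ICLR*.
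- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kitamura et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: theory and practice. *ICML*.
- Kozuno et al. (2022). KL-entropy-regularized RL with a generative model is minimax optimal. Preprint.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, Wei, Chi, Gu, Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Madan, Singh, Tantipongpipat, Xie (2019). Combinatorial algorithms for optimal design. *COLT*.
- Maiti, Xu, Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- Matoušek, Nikolov, Talwar (2020). Factorization norms and hereditary discrepancy. *IMRN*.
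- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Taupin, Jedra, Proutiere (2022). Best policy identification in linear MDPs. Preprint.
- Vieillard et al. (2020). Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*.
- Weisz, György, Kozuno, Szepesvári (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.
- Yang, Wang (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.
- Yin, Duan, Wang, Wang (2022). Near-optimal offline reinforcement learning with linear representation: leveraging variance information with pessimism. *ICLR*.
- Zhang, Lee, Chen, Du (2024). Horizon-free regret for linear Markov decision processes. *ICLR*.
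- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- Zurek, Chen (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Contents of the Appendix

- Appendix A states a concentration inequality and proves Lemma 3.3.
- Appendix B proves the three design results.
- Appendices C and D analyze LSVI and Algorithm 4.
- Appendix E analyzes MDVI.
- Appendix F proves the lower bounds.

## A Auxiliary Results

We use the following consequence of Theorem 3.4 of Pinelis (1994).

**Lemma A.1 (Bernstein Inequality).** Let $(X_i)$ be martingale differences in a Euclidean space. Suppose that $\|X_i\|\le b$ and $\sum_i\mathbb E[\|X_i\|^2\mid\text{past}]\le s^2$ almost surely. Then, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_iX_i\Big\|\le s\sqrt{2t}+\tfrac23bt .$$

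**Proof of Lemma 3.3.** Let $y=H-v_*\in[0,H]$. Since $v_*(x)\ge\gamma Pv_*(x,a)$, we have $y(x)\le1+\gamma Py(x,a)$. Squaring and using $1+2\gamma H\le2H$ gives $y(x)^2\le2H+\gamma^2(Py)^2(x,a)$. Hence
$$\sigma_*^2=\gamma^2Py^2-\gamma^2(Py)^2\le\gamma Py^2-y^2+2H .$$
Thus $\Lambda_0=2H^2-y^2$ satisfies $\sigma_*^2+\gamma P\Lambda_0\le\Lambda_0$. Take $\Lambda=10H+4\Lambda_0/u^2$. It satisfies the stated inequality, and it lies in $[10H,18H]$ because $u^2\ge H$. The last claim follows by telescoping. ∎

## B Proofs of the Design Results

### B.1 Proof of Theorem 4.1

**Step 1: The base.** By construction,
$$B\succeq2d\,\mathbb E_\rho\psi\psi^\top+d\,\mathbb E_\tau\psi\psi^\top. \tag{2}$$
Theorem 3.2 then gives $\|\psi(z)\|_{B^{-1}}\le1$, which proves part 1. Rounding adds at most one query at each of at most $2d^2$ pairs. Therefore
$$\frac1M\sum_zn(z)\nu(z)^2\le3d+\frac{2d^2\bar\nu^2}M\le5d. \tag{3}$$

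**Step 2: The repair stops.** Consider
$$F(\mathcal R)=\frac{\det(B^{-1}G)}{\prod_{z\in\mathcal R}\sqrt2\,(1+\nu(z))},$$
which starts at $1$. Adding $z$ multiplies $\det G$ by $1+h(z)>1+3\nu(z)\ge2(1+\nu(z))$. Removing $z$ multiplies $\det G$ by $1-h(z)$, and the removal condition is equivalent to $(1+\nu(z))(1-h(z))>1$. Each step thus multiplies $F$ by more than $\sqrt2$.

By part 1 and the arithmetic–geometric mean inequality,
$$\det(B^{-1}G)\le\big(1+|\mathcal R|\bar\nu^2/d\big)^d\le\bar\nu^{2d}e^{|\mathcal R|}.$$
The denominator of $F$ is at least $(2\sqrt2)^{|\mathcal R|}\ge e^{|\mathcal R|}$. Hence $F\le\bar\nu^{2d}$, and there are at most $4d\log_2\bar\nu$ steps.

At termination no pair can be added, which is part 2. No pair can be removed, so
$$\nu(z)(1-h(z))\le h(z)\le1\qquad(z\in\mathcal R). \tag{4}$$
In particular, $h\ge1/2$ on $\mathcal R$. Since $\sum_{z\in\mathcal R}h(z)\le\operatorname{tr}(G^{-1}G)=d$, we get $|\mathcal R|\le2d$. Together with (3), this gives $|D|\le7dM$.

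**Step 3: The variance.** Let $\chi(z)=\phi(z)^\top G^{-1}BG^{-1}\phi(z)$. Then
$$\operatorname{tr}(BV)=\frac1M\sum_zn(z)\nu(z)\chi(z)+\sum_{z\in\mathcal R}\nu(z)\chi(z).$$
Since $B\preceq G$, we have $\chi\le h\le3\nu$. By (3), the first sum is at most $15d$.

For $z\in\mathcal R$ we have the stronger inequality $B\preceq G-\phi(z)\phi(z)^\top$. It gives $\chi(z)\le h(z)(1-h(z))$. By (4), the second sum is at most $\sum_{z\in\mathcal R}h(z)^2\le d$. This proves part 3. Part 4 follows from part 3 and (2). ∎

### B.2 Proof of Corollary 6.1

We use multiplicative weights (Freund and Schapire, 1999). Let $y_l(z)=\|\phi(z)\|^2_{V_l}/\nu(z)^2$. Build $D_l$ with the distribution $\tau_l$ proportional to
$$\omega_l(z)=\exp\Big(\frac1{3\bar\nu}\sum_{j<l}y_j(z)\Big).$$
Since $V_l\preceq\bar\nu G_l^{-1}$, part 2 of Theorem 4.1 gives $y_l\le3\bar\nu$. Use $e^x\le1+2x$ on $[0,1]$ and part 4 to get
$$\sum_z\omega_{l+1}(z)\le\Big(1+\frac{32}{3\bar\nu}\Big)\sum_z\omega_l(z)\le e^{11/\bar\nu}\sum_z\omega_l(z).$$
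Thus $\omega_{L+1}(z)\le Ne^{11L/\bar\nu}$. It follows that $\sum_ly_l(z)\le3\bar\nu\log N+33L\le36L$. ∎

### B.3 Proof of Proposition 4.2

Write $\phi(z)/f(z)=\sum_ic_i(z)\phi(z_i)/f(z_i)$. OLS interpolates the $d$ sample means. Its error at $z$ is therefore $f(z)\langle c(z),\zeta\rangle$, where the $\zeta_i$ are independent and centered, with variance at most $d/n$.

Every $k\times k$ minor of the matrix with columns $c(z)$ has absolute value at most $1$. Indeed, it is the factor by which the maximal determinant changes when $k$ of the chosen pairs are replaced. We pass from minors to a trace bound by the argument of Matoušek et al. (2020).

Let $\hat z$ be a measurable maximizer of $|\langle c(z),\zeta\rangle|$. Let $\Gamma=\mathbb E\,c(\hat z)c(\hat z)^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. By the Cauchy–Binet formula, each principal $k\times k$ minor of $\Gamma$ is at most $1/k!$. The sum of these minors is at least $\lambda_1\cdots\lambda_k$, so
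$$\lambda_k^k\le\binom dk\frac1{k!}\le\Big(\frac{e^2d}{k^2}\Big)^k .$$
Hence $\operatorname{tr}\Gamma^{1/2}\le e\sqrt d\,(1+\log d)$. With inverses taken on the range of $\Gamma$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\langle c(\hat z),\zeta\rangle|\le\Big(\mathbb E\|\Gamma^{-1/4}c(\hat z)\|^2\;\mathbb E\|\Gamma^{1/4}\zeta\|^2\Big)^{1/2}\le\sqrt{d/n}\,\operatorname{tr}\Gamma^{1/2}.\qquad∎$$

## C Proof of Theorem 4.4

For a list returned by Algorithm 2, define
$$\xi(g)=\frac1MG^{-1}\sum_i\phi(z_i)\big(g(y_i)-Pg(z_i)\big).$$
Since $Pg$ is linear, $(\widehat P-P)g=\phi^\top\xi(g)$. Part 1 of Theorem 4.1 gives
$$|(\widehat P-P)g|\le\nu\,\|\xi(g)\|_B\le\nu\,\|\xi(g)\|_G. \tag{5}$$

**Lemma C.1.** Fix a bounded function $g$ and $t>0$.

1. Always, $\|\xi(g)\|_G\le6\sqrt d\,\|g\|_\infty$.
2. With probability at least $1-e^{-t}$, $\|\xi(g)\|_G\le4\|g\|_\infty\sqrt{(d+t)/M}$.
3. If $\mathrm{Var}(g)\le s^2\nu$, then with probability at least $1-2e^{-t}$,
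$$\|\xi(g)\|_B\le6s\sqrt{dt/M}+3\|g\|_\infty\sqrt{\bar\nu}\,t/M .$$

*Proof.* For part 1, $M\|\xi(g)\|_G^2$ is the squared norm of an orthogonal projection of the noise vector. It is thus at most $7dM\cdot4\|g\|_\infty^2$.

For part 2, fix a unit vector $w$. Then $\langle w,G^{1/2}\xi(g)\rangle$ is a linear combination of the noise terms, with squared coefficients summing to $1/M$. By Hoeffding's inequality, it exceeds $x$ with probability at most $\exp(-Mx^2/(2\|g\|_\infty^2))$. Take a union bound over a $1/2$-net of the sphere of size at most $5^d$. The norm is at most twice the maximum over this net.

For part 3, apply Lemma A.1 in the norm $\|\cdot\|_B$. The total variance is at most $s^2\operatorname{tr}(BV)/M\le16ds^2/M$. Each summand has norm at most $2\|g\|_\infty\sqrt{3\bar\nu}/M$, because $\|G^{-1}\phi\|_B\le\|\phi\|_{G^{-1}}$. ∎

Now set $\bar\nu=11H$, so that $M\ge d\bar\nu^2$. Let $\beta=\varepsilon/(126H)$ and $\eta=\beta/(72H)$. Let $\mathcal V$ consist of the functions $\max_aq$, where $q$ is linear in $\phi$ and $\|q\|_\infty\le3H$. Note that $v_*\in\mathcal V$.

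**Step 1: Two events.** With probability at least $1-\delta$, we have
$$|(\widehat P-P)(\gamma v_*)|\le\beta\nu/2 \tag{6}$$
and
$$|(\widehat P-P)(v-v')|\le\nu\Big(\frac{\|v-v'\|_\infty}{72H}+\eta\Big)\quad\text{for all }v,v'\in\mathcal V. \tag{7}$$

For (6), use (5) and part 3 of Lemma C.1, with $s=u$ and $t=\log(4/\delta)$. The first term is at most $\beta/4$ by the choice of $M$. So is the second, since $M\ge CH^2t(1+H/\varepsilon^2)\ge CH^{5/2}t/\varepsilon$.

For (7), let $\eta_0=\eta/(13\sqrt d)$. The map $q\mapsto\max_aq$ is 1-Lipschitz. A volume argument therefore gives an $\eta_0$-net of $\mathcal V$ of size at most $(1+6H/\eta_0)^d=e^{O(d\iota)}$. Apply part 2 of Lemma C.1, with $t=O(d\iota)$, to every difference $g$ of two net elements. With probability at least $1-\delta/2$, all of them satisfy $\|\xi(g)\|_G\le\|g\|_\infty/(72H)$. By part 1, passing from the net to $\mathcal V$ adds at most $2\eta_0/(72H)+12\sqrt d\,\eta_0\le\eta$. Now (5) gives (7).

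**Step 2: Contraction.** Let $\varrho=1-1/(36H)$. Suppose $|v-v'|\le t\Lambda$ and $b\le t/4$. Lemma 3.3, together with $\Lambda\le18H$ and $\nu\ge1$, gives
$$\gamma P|v-v'|+\nu\Big(\frac{\|v-v'\|_\infty}{72H}+b\Big)\le t\Big(\gamma P\Lambda+\frac\nu2\Big)\le t\Big(\Lambda-\frac12\Big)\le\varrho t\Lambda. \tag{8}$$

We apply (8) twice. First,
$$q_{k+1}-q_*=\gamma P(v_k-v_*)+\gamma(\widehat P-P)(v_k-v_*)+(\widehat P-P)(\gamma v_*).$$
Using (6), (7), and (8) with $b=\beta$, induction yields
$$|q_k-q_*|\le\max\{\varrho^k/10,\,4\beta\}\,\Lambda. \tag{9}$$
The base case is $q_*\le H\le\Lambda/10$. Since $4\beta\le1/10$, inequality (9) implies $\|q_k\|_\infty\le3H$. Thus $v_k\in\mathcal V$, as the induction requires.

Second, $q_{k+1}-q_k=\gamma\widehat P(v_k-v_{k-1})$ and $q_1-q_0=r$. Using (7) and (8) with $b=\eta$ yields
$$|q_{k+1}-q_k|\le\max\{\varrho^k/10,\,4\eta\}\,\Lambda. \tag{10}$$

**Step 3: The greedy policy.** The choice of $K$ ensures $\varrho^{K-1}/10\le4\eta$. By (9), both $|v_K-v_*|$ and $|v_{K-1}-v_*|$ are at most $4\beta\Lambda\le72H\beta\le\varepsilon$. By (10), $\|v_K-v_{K-1}\|_\infty\le\beta$. Now
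$$q_K-r-\gamma Pv_K=\gamma P(v_{K-1}-v_K)+\gamma(\widehat P-P)(v_{K-1}-v_*)+(\widehat P-P)(\gamma v_*).$$
The right side has absolute value at most $\beta+\nu(\beta+\eta+\beta/2)\le3\beta\nu$.

Since $v_K=\pi_Kq_K$, the difference $v_K-v_{\pi_K}$ is the expected discounted sum of this residual under $\pi_K$. By Lemma 3.3, it is at most $3\beta\Lambda$. Therefore $v_*-v_{\pi_K}\le7\beta\Lambda\le\varepsilon$. ∎

## D Proofs of Lemma 5.1 and Theorem 5.2

**Proof of Lemma 5.1.** Clipping does not increase $\|v-v_*\|_\infty$. Apply (5) and part 2 of Lemma C.1 to $g$ and $g^2$, on the list built for the constant function $\mathbf 1$. With probability at least $1-\delta$,
$$|(\widehat P-P)g|\le1/4,\qquad|(\widehat P-P)g^2|\le H/4 .$$
On this event, $|\hat\sigma^2-\mathrm{Var}(g)|\le H/4+\frac14(2H+\frac14)\le u^2$. Also $\mathrm{Var}(g-\gamma v_*)\le u^2$. Hence
$$\sigma_*^2\le2\mathrm{Var}(g)+2u^2\le2\hat\sigma^2+4u^2=u^2\nu$$
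and
$$u^2\nu\le2\mathrm{Var}(g)+6u^2\le4\sigma_*^2+10u^2.\qquad∎$$

**Proof of Theorem 5.2.** The loop runs $J$ times. Each call uses fresh samples, so Lemma 5.1 and Theorem 4.4 apply conditionally on the past. The total failure probability is at most $(2J+1)\delta'+\delta/2\le\delta$. If a call ever returns $\nu$ with $\sup\nu>11H$, a failure has occurred and the algorithm may stop.

Outside the failure event, induction shows that $\|v-v_*\|_\infty\le u$ and that $\nu$ is a $u$-profile at the end of each round. The final call has $u=\sqrt H$, and Theorem 4.4 gives an $\varepsilon$-optimal policy.

Every call uses at most $7dM$ samples. In the loop $u/u'\le2$, so every call before the last costs $O(d^2H^2\iota)$. The last costs $O(d^2H^2\iota+d^2H^3\varepsilon^{-2}\log(2/\delta))$. ∎

## E Proof of Theorem 6.2

Steps 1 and 2 of Algorithm 4 use $\widetilde O(d^2H^2)$ samples. With probability at least $1-\delta/2$, they give $\|v_0-v_*\|_\infty\le\sqrt H$ and a $\sqrt H$-profile $\nu$. We condition on this event and set $\bar\nu=11H$.

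In case 1, let $\kappa=d$ and $W=H$. In case 2, let $\kappa=\log N$ and $W=L\ge H$. Choose
$$\alpha=1-\frac1W,\qquad K=\lceil C_1W\iota\rceil,\qquad M=\Big\lceil C_2\iota^3\Big(dH^2+\frac{\kappa H^3}{W\varepsilon^2}\Big)\Big\rceil,$$
where $C_1$ and then $C_2$ are large absolute constants. The number of samples is at most
$$7dMK=\widetilde O\big(d^2H^2W+d\kappa H^3/\varepsilon^2\big),$$
which gives both stated bounds.

Define
$$e_k=\gamma(\widehat P_k-P)v_{k-1},\qquad E_k=\sum_{j=1}^k\alpha^{k-j}e_j,\qquad A_k=\sum_{j=0}^{k-1}\alpha^j,\qquad g_k=v_*-\pi_kq_*\ge0 .$$
Since $s_0=0$, we may take $\pi_0=\pi_*$ in the analysis, so that $g_0=0$.

**Step 1: Error propagation.** This step adapts Kozuno et al. (2022). Let $U_k=w_k-A_kv_*$. Summing (1) gives
$$s_k-A_kq_*=\gamma PU_{k-1}+F_k,\qquad F_k=\alpha^{k-1}\gamma P(v_0-v_*)+E_k .$$
Since $\pi_k$ is greedy for $s_k$,
$$\pi_*(\gamma PU_{k-1}+F_k)\le U_k=\pi_k(\gamma PU_{k-1}+F_k)-A_kg_k .$$
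Unroll both relations down to $U_0=0$ and subtract. From every initial state,
$$\mathbb E^{\pi'_k}\sum_{t<k}\gamma^tA_{k-t}\,g_{k-t}(x_t)\le2\sup_\pi\mathbb E^\pi\sum_{t<k}\gamma^t|F_{k-t}(z_t)|. \tag{11}$$

**Step 2: Stability.** Let $\ell=95\log_2(2K)=O(\iota)$. We claim that, for $k\le K$,
$$|e_j|\le\nu/\sqrt H\ \text{ for all }j\le k\quad\Longrightarrow\quad\|v_k-v_*\|_\infty\le\ell\sqrt H. \tag{12}$$

Let $\Delta_j=\mathbb E^{\pi'_j}\sum_{t<j}\gamma^tg_{j-t}(x_t)$, with $\Delta_0=0$. For $1\le j\le k$, Lemma 3.3 bounds the right side of (11) at index $j$ by $38\sqrt HA_j$. Moreover, $A_i\ge A_j/2$ whenever $i\ge j/2$. Splitting the sum defining $\Delta_j$ at index $\lfloor j/2\rfloor$ gives
$$\|\Delta_j\|_\infty\le76\sqrt H+\|\Delta_{\lfloor j/2\rfloor}\|_\infty .$$
Hence $\|\Delta_j\|_\infty\le76\sqrt H\log_2(2K)$.

Greediness also gives $\pi_{j-1}q_j\le v_j\le\pi_jq_j$. Thus
$$-g_{j-1}+\pi_{j-1}\big(\gamma P(v_{j-1}-v_*)+e_j\big)\le v_j-v_*\le\pi_j\big(\gamma P(v_{j-1}-v_*)+e_j\big).$$
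Unrolling and applying Lemma 3.3 yields $-\Delta_{k-1}-19\sqrt H\le v_k-v_*\le19\sqrt H$. This proves (12).

If $\|v_k-v_*\|_\infty\le\ell\sqrt H$, then
$$\mathrm{Var}(\gamma v_k)\le4\ell^2H\nu,\qquad\|v_k\|_\infty\le2\ell H. \tag{13}$$
Apply (5) and part 3 of Lemma C.1 conditionally on the past. Since $M\ge C_2\iota^3dH^2$, we get $|e_{k+1}|\le\nu/\sqrt H$ with probability at least $1-\delta/(4K)$. By induction, (13) holds for all $k\le K$ with probability at least $1-\delta/4$.

**Step 3: Averaging.** We write $E_k$ as a martingale sum with one term per sample. From the first violation of (13) onward, we replace the terms by zero. This changes nothing on the event of Step 2.

In case 2, fix $z$ and $k$. Each term of $E_k(z)/\nu(z)$ is $O(\ell H^{3/2}/M)$ in absolute value. The total conditional variance is at most
$$\frac{4\ell^2H}M\sum_{j\le k}\alpha^{2(k-j)}\frac{\|\phi(z)\|^2_{V_j}}{\nu(z)^2}\le\frac{4\ell^2H}M\cdot\frac{36L}{1-\alpha^L}=O\Big(\frac{\ell^2HW}M\Big).$$
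Here $V_j$ belongs to the list used at iteration $j$. We split the sum into blocks of $L$ consecutive iterations, applied Corollary 6.1, and used $\alpha^L\le1/e$. Now apply Lemma A.1 and a union bound over $z$ and $k$.

In case 1, apply Lemma A.1 to the coefficient vector of $E_k$ in the norm $\|\cdot\|_B$, with a union bound over $k$. The terms obey the same bound, and the total variance is $O(\ell^2dHW/M)$. Then use part 1 of Theorem 4.1.

In both cases, outside a further event of probability $\delta/4$, all $k\le K$ satisfy
$$\frac{|E_k|}{W\nu}\le O\Big(\ell\sqrt{\frac{H\kappa\iota}{MW}}+\frac{\ell H^{3/2}\kappa\iota}{MW}\Big)\le\frac{\varepsilon}{144H}. \tag{14}$$

**Step 4: The output policy.** For $t\le K/2$ we have $A_{K-t}\ge W/2$. Also $\gamma\le\alpha$. Combining (11), (14), and Lemma 3.3 gives
$$v_*-v_{\pi'_K}\le\mathbb E^{\pi'_K}\sum_{t\le K/2}\gamma^tg_{K-t}(x_t)+\gamma^{K/2}H\le\frac\varepsilon2+\frac{4K\alpha^{K-1}\sqrt H}W+\gamma^{K/2}H .$$
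This is at most $\varepsilon$ when $C_1$ is large enough. ∎

## F Proof of Theorem 4.3

**Construction.** Let $J=\lfloor(d-1)/(m+5)\rfloor$, $R=\lceil\sqrt H\rceil$, and $\mathcal U=\{1/R,2/R,\dots,1\}^3$. The states are the pairs $(j,x)\in\{1,\dots,J\}\times\mathcal U$, with reward $1$, and an absorbing state $\bot$, with reward $0$. The actions are $a\in\{\pm1\}^m$.

The unknown parameters are $x_\circ\in\mathcal U$ and $b_1,\dots,b_J\in\{\pm1\}^m$. Set $\Delta=56\varepsilon/H^2\le1/H$. Under action $a$, the state $(j,x)$ moves to $\bot$ with probability
$$p=\frac2H+\frac{\|x-x_\circ\|^2}{12}-\frac\Delta m\langle a,b_j\rangle,$$
and otherwise moves to $(j,x_\circ)$. With $I(x)=(1/H+\|x-x_\circ\|^2/12)^{-1}$, we have $1/I(x)\le p\le1/2$.

This is a linear MDP. Its features are $e_j\otimes(1,x,\|x\|^2,a)$, with one more coordinate for $\bot$. Extra absorbing states with their own coordinates bring the dimension to exactly $d$.

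We have $v_*(j,x_\circ)\in[H/3,H]$. Hence $\sigma_*^2=\gamma^2p(1-p)v_*(j,x_\circ)^2$ is within a constant factor of $H^2/I(x)$. It therefore suffices to prove the bounds when $x_\circ$ is revealed. A blind algorithm learns it only after choosing its queries.

**Reduction to testing.** Let $\operatorname{dist}(a,b_j)$ be the fraction of coordinates on which $a$ and $b_j$ differ. At $(j,x_\circ)$, action $a$ loses $2\gamma\Delta\,v_*(j,x_\circ)\operatorname{dist}(a,b_j)$ in $q_*$-value. The process stays at this state for $t$ steps with probability at least $(1-3/H)^t$.

Let $T$ be independent of everything else, with $\mathbb P(T=t)=\frac4H(1-\frac4H)^t$. Draw $\hat b_j$ from the returned policy at time $T$ and state $(j,x_\circ)$. Since $\gamma(1-3/H)\ge1-4/H$ and $\gamma\ge11/12$,
$$(v_*-v_\pi)(j,x_\circ)\ge\frac{H^2\Delta}7\,\mathbb E[\operatorname{dist}(\hat b_j,b_j)\mid\pi]=8\varepsilon\,\mathbb E[\operatorname{dist}(\hat b_j,b_j)\mid\pi].$$
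The guarantee of the algorithm thus implies $\mathbb E\operatorname{dist}(\hat b_j,b_j)\le1/8+1/8=1/4$.

**Information bound.** Draw the parameters uniformly. Compare the law of the observations with the law obtained by flipping one coordinate of one $b_j$. By Assouad's argument, the total variation distance, averaged over parameters and coordinates, is at least $1/2$. By Pinsker's and Jensen's inequalities, the average Kullback–Leibler divergence is at least $1/2$.

A query at $((j,x),a)$ contributes only to flips of $b_j$. For each such flip it contributes at most $(2\Delta/m)^2\cdot2I(x)$. The chain rule gives
$$\frac{8\Delta^2}{Jm^2}\;\mathbb E\sum_{\text{queries}}I(x)\ge\frac12. \tag{15}$$
Since $I\le H$ and $Jm^2=\Omega(dm)$, part 1 follows.

For a blind algorithm, the queries are independent of $x_\circ$. At most $26i^2$ grid points lie at $\ell_\infty$-distance $i/R$ from a given $x$. Therefore
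$$\mathbb E_{x_\circ}I(x)\le\frac1{R^3}\Big(H+\sum_{i=1}^R26i^2\cdot\frac{12R^2}{i^2}\Big)\le313 .$$
Substituting into (15) gives $n=\Omega(Jm^2/\Delta^2)=\Omega(dmH^4/\varepsilon^2)$. ∎
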